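# Direction-based rank-one secant methods in dimension n ≥ 3: which ones need restarts, and how often

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the rank-one secant methods whose update vector is an arbitrary function of the direction of the last step or, for inverse updates, of the last change in the residual. They take full steps, use no safeguards, and are restarted with the Jacobian at prescribed iterations $k_1<k_2<\dots$. For $n\ge3$ we determine which of them converge locally at every nonsingular root with Hölder Jacobian. With finitely many restarts, only Broyden's methods, written in some inner product, do so. Any other update, unless it is restarted at every iteration, does so if and only if it satisfies an angle condition and $\log k_{j+1}=o(k_j)$. For inexact steps with arbitrary forcing terms tending to zero, the last condition becomes $k_{j+1}=O(k_j)$. A real Banach space admits a locally convergent method of this class without restarts if and only if it is isomorphic to a Hilbert space.

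**Key words:** Nonlinear systems, secant methods, Broyden's method, Jacobian restarts, bounded deterioration, inexact quasi-Newton methods.

**AMS classification:** 65H10, 65J15, 46C15.

**Short title:** Restarts of secant methods.

## 1 Introduction

Secant methods solve a system

$$F(x)=0,\qquad F:\mathbb R^n\to\mathbb R^n, \tag{1}$$

by replacing the Jacobian $J(x_k)$ of Newton's method with a matrix $B_k$ that is cheap to update. Write $s_k=x_{k+1}-x_k$, $y_k=F(x_{k+1})-F(x_k)$ and $H_k=B_k^{-1}$. The *direct* and *inverse* rank-one updates are

$$B_{k+1}=B_k+(y_k-B_ks_k)v_{s_k}^T, \tag{2}$$

$$H_{k+1}=H_k+(s_k-H_ky_k)v_{y_k}^T, \tag{3}$$

where $v_u^Tu=1$. The choice $v_u=u/u^Tu$ gives Broyden's good and bad methods [3]. The choice $v_u=e_j/u_j$, where $j$ is the first index that maximizes $|u_j|$, gives the column-updating method [10, 15, 16] and its inverse version [17].

Broyden's updates are orthogonal projections. The local convergence theorem of Broyden, Dennis and Moré [4] rests on this fact, and so does the least-change principle for designing updates [6]. For other choices of $v_u$, the known local convergence theorems generally assume periodic restarts. An exception is the theorem of Lopes and Martínez [14] on the inverse column-updating method for $n=2$.

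Birgin, Krejić and Martínez [2] showed that (2) has a weak bounded deterioration property whenever $\|u\|\|v_u\|$ is bounded. They obtained global and superlinear convergence results for inexact methods with this property, restarted with the Jacobian at bounded intervals. They also conjectured that column-updating methods lack local convergence without restarts. Two general questions lie behind that conjecture. Is the least-change property necessary for convergence without restarts, or only convenient for the proof? If an update does not have it, how rare can the restarts be?

We answer both questions for $n\ge3$ and for all rules $v_u$ that depend only on the direction of $u$. No continuity of the rule is assumed. The methods take full steps without safeguards, the restart indices $k_j$ are fixed in advance, and local convergence is required at every nonsingular root with Hölder Jacobian. Leaving Newton's method aside, Theorem 4 gives the following necessary and sufficient conditions.

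| Rule | Exact steps | Inexact steps, all forcing terms $\theta_k\to0$ |
|---|---|---|
| Broyden's, in some inner product | any schedule | any schedule |
| any other, with $\Vert u\Vert\Vert v_u\Vert$ bounded | infinitely many restarts, $\log k_{j+1}=o(k_j)$ | infinitely many restarts, $k_{j+1}=O(k_j)$ |
| $\Vert u\Vert\Vert v_u\Vert$ unbounded | no schedule | no schedule |

So, within this class, the theorem of [4] has a converse, and the conjecture of [2] on column-updating methods is one instance of it. On the other hand, periodic restarts are far more than is needed. In the second row, the least number of restarts in $k$ iterations is $\log^*k+O(1)$ for exact steps and of order $\log k$ for inexact steps. Here $\log^*t$ is the number of logarithms needed to bring $t$ to a value at most $1$.

Broyden's method has been analyzed in Hilbert spaces [20], and in Banach spaces under additional hypotheses [11]. Theorem 5 shows that, in a space not isomorphic to a Hilbert space, no choice of the functionals $v_u$ recovers the standard local theorem.

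The geometric part of our proof is related to the theorem of Blaschke and Kakutani, which characterizes Euclidean norms by their contractive projections [1, 12]. We cannot apply that theorem, because the steps of a secant method cannot be chosen freely. We control only certain alternating products of projections, and these do not provide a common norm.

Section 2 presents the algorithm and the sufficient conditions. Section 3 contains the geometric theorem. Section 4 proves necessity, Section 5 treats Banach spaces, and Section 6 discusses the scope of the results.

## 2 Model algorithm and sufficient conditions

We write $\|\cdot\|$ for the Euclidean norm and its operator norm. A *rule* assigns to every $u\ne0$ a vector $v_u$ such that

$$v_u^Tu=1,\qquad v_{tu}=v_u/t\quad(t\ne0). \tag{4}$$

We put $P_u=I-uv_u^T$. The rule is *bounded* if $\Gamma=\sup_u\|u\|\|v_u\|<\infty$, which is the angle condition of [2]. It is *Euclidean* if $v_u=Wu/u^TWu$ for a symmetric positive definite $W$. Euclidean rules give Broyden's methods in the inner product defined by $W$.

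A *schedule* is a set $K=\{k_1<k_2<\dots\}$ of positive integers, possibly finite or empty. We put $k_0=0$. A *forcing sequence* satisfies $0\le\theta_k<1$ and $\theta_k\to0$. Fix a rule, a schedule, a forcing sequence and one of the formulae (2), (3).

**Algorithm 1.** Let $x_k$ and a nonsingular $B_k$ be given, with $F(x_k)\ne0$.

**Step 1.** Choose $s_k$ such that

$$\|B_ks_k+F(x_k)\|\le\theta_k\|F(x_k)\| \tag{5}$$

and set $x_{k+1}=x_k+s_k$. If $F(x_{k+1})=0$, stop.

**Step 2.** If $k+1\in K$, set $B_{k+1}=J(x_{k+1})$. Otherwise apply the update formula. If the new matrix is undefined or singular, the algorithm *breaks down*.

A root $x_*$ is *regular* if $F$ is $C^1$ near $x_*$, the matrix $J_*=J(x_*)$ is nonsingular, and $\|J(x)-J_*\|=O(\|x-x_*\|^\alpha)$ for some $\alpha\in(0,1]$.

The *exact method* has $\theta_k\equiv0$. It is *locally convergent* if, for every $F$ and every regular root $x_*$, there is $\varepsilon>0$ such that all runs with $\|x_0-x_*\|\le\varepsilon$ and $\|B_0-J_*\|\le\varepsilon$ avoid breakdown and converge to $x_*$ or stop there. The *inexact method* is locally convergent if this holds for every forcing sequence and all steps satisfying (5). In this case $\varepsilon$ may depend on the forcing sequence.

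To treat (2) and (3) together, let $(M_k,u_k,M_*)$ stand for $(B_k,s_k,J_*)$ in the direct case and for $(H_k,y_k,J_*^{-1})$ in the inverse case. Put $f_k=F(x_k)$ and $\Delta_k=\|M_k-M_*\|$.

In the rest of this section the rule is bounded and $x_*$ is regular. Fix a ball around $x_*$ in which $\|F(x)\|$ and $\|x-x_*\|$ are comparable, and let $\mathcal N$ be the set of its points with $\|F(x)\|\le\varepsilon_0$. Let $\tau=(1+\max_k\theta_k)/2<1$. The letter $C$ denotes constants that do not depend on the run and remain valid when $\varepsilon_0$ and the number $\delta$ below are decreased.

Let $\delta$ and $\varepsilon_0$ be small, $x_k\in\mathcal N$ and $\Delta_k\le\delta$. Then $M_k$ is nonsingular and, by (5), $\|s_k\|$ is comparable to $\|f_k\|$. The mean value inequality gives

$$\|y_k-J_*s_k\|\le C\|f_k\|^{1+\alpha}, \tag{6}$$

$$\|f_{k+1}\|\le(\theta_k+C\Delta_k+C\|f_k\|^\alpha)\|f_k\|\le\tau\|f_k\|. \tag{7}$$

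Hence $x_{k+1}\in\mathcal N$, and $\|y_k\|$ is also comparable to $\|f_k\|$. An update gives

$$M_{k+1}-M_*=(M_k-M_*)P_{u_k}+R_k,\qquad\|R_k\|\le C\|f_k\|^\alpha, \tag{8}$$

and a restart gives $\Delta_{k+1}\le C\|f_{k+1}\|^\alpha$. Put $c=1+\Gamma$. If $k_j\le k<k_{j+1}$, $x_{k_j}\in\mathcal N$ and $\Delta_i\le\delta$ for $k_j\le i<k$, it follows that

$$\Delta_k\le Cc^{k-k_j}\|f_{k_j}\|^\alpha\quad(j\ge1),\qquad
\Delta_k\le Cc^{k}(\Delta_0+\|f_0\|^\alpha)\quad(j=0). \tag{9}$$

The first lemma adapts Gay's $2n$-step estimate [9] to arbitrary bounded rules. The nested subspaces in its proof follow O'Leary's explanation of finite termination [18].

**Lemma 1.** *Assume that the steps are exact, $x_k\in\mathcal N$ and $\Delta_i\le\delta$ for $k\le i<k+2n$. Then $\|f_{k+2n}\|\le C\|f_k\|^{1+\alpha}$.*

*Proof.* Relabel so that $k=0$, and put $\epsilon=\|f_0\|^\alpha$. If one of the indices $1,\dots,2n-1$ is a restart, the result follows from (7). Otherwise, for $i\le2n-2$,

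$$H_{i+1}=H_i+(s_i-H_iy_i)w_i^T,\qquad w_i^Ty_i=1,\qquad\|w_i\|\le C/\|f_i\|.$$

Here $w_i=v_{y_i}$ in the inverse case and $w_i=H_{i+1}^Tv_{s_i}$ in the direct case. With $E_i=I-J_*H_i$ and $r_i=y_i-J_*s_i$ we get

$$f_{i+1}=E_if_i+r_i,\qquad E_{i+1}=E_i(I-y_iw_i^T)+r_iw_i^T,\qquad\|r_i\|\le C\epsilon\|f_i\|.$$

Define a comparison sequence by $\hat f_0=f_0$, $\hat E_0=E_0$ and

$$\hat f_{i+1}=\hat E_i\hat f_i,\qquad\hat y_i=\hat f_{i+1}-\hat f_i,\qquad
\hat E_{i+1}=\hat E_i\Big(I-\frac{\hat y_iw_i^T}{w_i^T\hat y_i}\Big).$$

Let $h_i=\epsilon+\|\hat E_i-E_i\|+\|\hat f_i-f_i\|/\|f_i\|$. There is a constant $h>0$ such that $h_i\le h$ implies

$$\|\hat f_{i+1}-f_{i+1}\|\le Ch_i\|f_i\|$$

and, for $i\le 2n-2$, also $|w_i^T\hat y_i-1|\le Ch_i\le1/2$ and $\|\hat E_{i+1}-E_{i+1}\|\le Ch_i$. Since $\|f_{i+1}\|\le\|f_i\|$, these bounds give $h_{i+1}\|f_{i+1}\|\le Ch_i\|f_i\|$. Thus

$$h_i\|f_i\|\le C^i\epsilon\|f_0\|$$

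up to and including the first index with $h_i>h$. If there is such an index $i\le2n-1$, then $\|f_{2n}\|\le\|f_i\|\le C^i\epsilon\|f_0\|/h$, as required.

Otherwise $\|\hat f_{2n}-f_{2n}\|\le C^{2n}\epsilon\|f_0\|$, and it suffices to show that $\hat f_{2n}=0$. Put $V_0=\mathbb R^n$ and $V_{j+1}=\hat E_{2j+1}V_j$ for $j<n$. Suppose that $\hat f_i\in V_j$ for $i\ge2j$, as is true for $j=0$. Then $\hat y_i\in V_j$ and $\hat E_{i+1}V_j\subset\hat E_iV_j$ for $i\ge2j$. Hence $\hat f_i\in V_{j+1}$ for $i\ge2j+2$. Moreover, $\hat E_{2j+1}$ annihilates the nonzero vector $\hat y_{2j}\in V_j$, so $\dim V_{j+1}<\dim V_j$. By induction, $\hat f_{2n}\in V_n=\{0\}$. $\square$

**Theorem 1.** *Assume that one of the following holds:*

1. *the rule is Euclidean, and the method is exact or inexact;*
2. *the rule is bounded, $K$ is infinite, $k_{j+1}=O(k_j)$, and the method is inexact;*
3. *the rule is bounded, $K$ is infinite, $\log k_{j+1}=o(k_j)$, and the method is exact.*

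*Then the method is locally convergent, and the convergence is Q-superlinear.*

*Proof.* In case 1, let $|E|=\|EW^{-1/2}\|_F$ and $D_k=|M_k-M_*|$. We argue as in [4], using the identity

$$|EP_u|^2=|E|^2-\|Eu\|^2/u^TWu. \tag{10}$$

By (8), $D_{k+1}\le D_k+C\|f_k\|^\alpha$, and this also holds at a restart. By (7) and induction, $\Delta_k\le\delta$ and $\|f_k\|\le\tau^k\|f_0\|$ for all $k$ if $\varepsilon$ is small.

If $K$ is infinite, summing from the last restart gives $D_k\to0$, and (7) gives superlinear convergence. If $K$ is finite, (8) and (10) show that $\sum_k\|(M_k-M_*)u_k\|^2/\|u_k\|^2<\infty$. Together with (6), this gives $y_k-B_ks_k=o(\|f_k\|)$. (In the inverse case, use $y_k-B_ks_k=B_k(H_ky_k-s_k)$.) So $f_{k+1}=(f_k+B_ks_k)+(y_k-B_ks_k)=o(\|f_k\|)$.

In cases 2 and 3 we find numbers $b_k$, independent of the run, such that $\|f_k\|\le b_k\|f_0\|$ whenever $\Delta_0,\dots,\Delta_{k-1}\le\delta$, and

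$$\lim_{j\to\infty}c^{k_{j+1}}b_{k_j}^\alpha=0. \tag{11}$$

In case 2, let $k_{j+1}\le Rk_j$ for $j\ge1$, and choose $\lambda\in(0,1)$ with $c^R\lambda^\alpha<1$. Decrease $\delta$ and $\varepsilon_0$ so that the first factor in (7) is at most $\lambda$ for all $k$ from some index $k'$ on. Then $b_k=\lambda^{k-k'}$ has both properties.

In case 3, decrease $\varepsilon_0$ so that $\varepsilon_0\le1/e$ and Lemma 1 gives $\|f_{k+2n}\|\le\|f_k\|^{1+\alpha/2}$. With $\gamma_k=(1+\alpha/2)^{\lfloor k/(2n)\rfloor}$ we obtain $\|f_k\|\le\|f_0\|^{\gamma_k}\le e^{1-\gamma_k}\|f_0\|$. Take $b_k=e^{1-\gamma_k}$. Then (11) holds because $k_{j+1}=e^{o(k_j)}=o(\gamma_{k_j})$.

By (9), (11) and induction, $\Delta_k\le\delta$ for all $k$ if $\varepsilon$ is small, and $\Delta_k\to0$. The conclusion follows from (7). $\square$

The same estimates combine with the line search of [2]. That search sets $x_{k+1}=x_k+\lambda d_k$, backtracking from $\lambda=1$ by factors in a fixed compact subinterval of $(0,1)$ until

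$$\|F(x_k+\lambda d_k)\|\le(1-\sigma\lambda)\|F(x_k)\|+\eta_k. \tag{12}$$

Here $0<\sigma<1$, and the $\eta_k$ are positive and summable. Theorem 1 of [2] implies that $F(x_k)\to0$ if, along an infinite set of indices, the $d_k$ are bounded Newton directions and the $x_k$ have a limit point.

We will use the following fact:

$$L_j\to\infty\ \text{ and }\ L_{j+1}\ge\exp(L_j^{1/3})\text{ for large }j\quad\Longrightarrow\quad\log^*L_j\ge j-O(1). \tag{13}$$

Indeed, $\ell_j=L_j^{1/3}/4$ eventually satisfies $\ell_{j+1}\ge e^{\ell_j}$.

**Corollary 1.** *Assume that $J$ is locally Hölder continuous, $J(x)^{-1}$ exists and is bounded on $\mathbb R^n$, and the rule is bounded. Use (12) with $d_k=-B_k^{-1}F(x_k)$; after a breakdown, take $d_k=0$ until the next restart. Set $B_k=J(x_k)$ at the indices*

$$k_0=0,\qquad k_{j+1}=k_j+\lceil\sqrt{L_j}\,\rceil,\qquad L_j=\max\{1,-\log\|F(x_{k_j})\|\}.$$

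*Then, from every $x_0$, the iterates reach the root or converge to it Q-superlinearly. As $\epsilon\to0$, at most $\log^*(1/\epsilon)+O(1)$ Jacobians are evaluated before $\|F(x_k)\|\le\epsilon$.*

*Proof.* By Hadamard's global inversion theorem, $F$ is a diffeomorphism with Lipschitz inverse. By (12) the residuals are bounded, and hence so are the iterates and the directions $d_{k_j}$. The quoted theorem gives $x_k\to x_*$, so $L_j\to\infty$.

For large $j$, induction on $k\in[k_j,k_{j+1})$ with (7) and (9) shows that $\Delta_k\le Cc^{\sqrt{L_j}}e^{-\alpha L_j}$ and that $\lambda=1$ is accepted. Thus $\Delta_k\to0$ and the convergence is superlinear. By Lemma 1, for large $j$,

$$L_{j+1}\ge(1+\alpha/2)^{\lfloor\sqrt{L_j}/(2n)\rfloor}L_j\ge\exp(L_j^{1/3}).$$

The count follows from (13). $\square$

## 3 Updates with bounded alternating products

In this section we also write $v_u(z)$ for $v_u^Tz$, and $Y_u$ for the kernel of this functional. A rule induces a rule on each subspace $V$, by restricting to $V$ the functionals $v_u$ with $u\in V$. For a bounded rule, the identity $v_u(b)=1+v_u(b-u)$ shows that

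$$v_u(b)\ne0\quad\text{for all }u\text{ close enough to }b\ne0. \tag{14}$$

**Lemma 2.** *Consider a rule on a real vector space of dimension at least three, finite or not. If its restriction to every three-dimensional subspace is Euclidean, then $v_u(z)=\langle u,z\rangle/\langle u,u\rangle$ for an inner product on the whole space.*

*Proof.* In finite dimension a Euclidean rule determines $W$ up to a positive factor, because a matrix for which every nonzero vector is an eigenvector is scalar. Fix $e\ne0$. On each three-dimensional subspace containing $e$, normalize the inner product by $\langle e,e\rangle=1$. These inner products agree on intersections, so their norms define a single function on the whole space. Any two vectors lie in one of the subspaces. Hence this function is a norm that satisfies the parallelogram law, and polarization gives the inner product. $\square$

**Theorem 2.** *Assume that $n\ge3$ and that the rule is bounded. Assume that, for each fixed $a\ne0$, the finite products of the matrices*

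$$T_u=P_aP_uP_a\qquad(u\ne0) \tag{15}$$

*form a bounded set. Then the rule is Euclidean.*

*Proof.* The hypotheses pass to subspaces, so by Lemma 2 we may assume that $n=3$. All planes below contain the origin. Call a plane $\Pi$ *good* if there is $d\ne0$ such that $v_u(d)=0$ for all nonzero $u\in\Pi$. We call $d$ a *pole* of $\Pi$. Clearly $d\notin\Pi$. The pole is unique up to a factor, because $Y_u\ne Y_{u'}$ for nonzero $u\in\Pi$ and $u'\in\Pi\cap Y_u$.

*(i) For each $a\neq0$, all but countably many planes through $a$ are good.*

As in [19], define a norm on $Y_a$ by $N_a(d)=\sup\|Td\|$, where $T$ ranges over the products of the matrices (15), including the empty product. For $d\in Y_a$,

$$T_ud=d-v_u(d)P_au,\qquad N_a(T_ud)\le N_a(d). \tag{16}$$

Call a plane $\Pi\ni a$ *$a$-regular* if the unit circle of $N_a$ contains no segment parallel to the line $\Pi\cap Y_a=P_a\Pi$. A convex curve has at most countably many maximal segments, so all but countably many planes through $a$ are $a$-regular.

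For such a plane, a supporting line of the unit ball parallel to $P_a\Pi$ touches the ball at a single point $d$. If $u\in\Pi$, then by (16) the point $T_ud$ lies on this line and in the ball. Hence $v_u(d)P_au=0$. If $P_au=0$, then $u$ is parallel to $a$ and $d\in Y_u$. In either case $v_u(d)=0$, so $d$ is a pole of $\Pi$.

*(ii) If $Y_a=Y_{a'}$, then $a$ and $a'$ are parallel.*

Suppose that they are not. Put $Y=Y_a$ and $\Pi_0=\operatorname{span}(a,a')$, and let $b\in Y\setminus\Pi_0$. The planes $\operatorname{span}(a,b)$ and $\operatorname{span}(a',b)$ meet in $\mathbb Rb$. If planes $\Pi\ni a$ and $\Pi'\ni a'$ are close enough to them, then $\Pi\cap\Pi'$ contains a vector $u$ close to $b$, and $Y_u\ne Y$ by (14). If, in addition, $\Pi$ is $a$-regular and $\Pi'$ is $a'$-regular, both poles span the line $Y\cap Y_u$. Keeping $\Pi'$ fixed, we see that all $a$-regular planes near $\operatorname{span}(a,b)$ have the same pole.

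The planes through $a$ other than $\Pi_0$ form a connected set, in which the $a$-regular ones are dense. So all the $a$-regular planes in this set have one pole $d$. By (i), $N_a(d+z)\ge N_a(d)$ for all $z$ in a dense subset of $Y$. Letting $z\to-d$ gives a contradiction.

*(iii) If $\Pi$ is good with pole $d$, and $v_b(d)=0$, then $b\in\Pi$.*

By (ii), a good plane that contains two nonparallel vectors $u,u'$ with $v_u(d)=v_{u'}(d)=0$ has pole $d$. Suppose that $b\notin\Pi$. A good plane $\Pi_1$ through $b$ meets $\Pi$ in a line, so it has pole $d$. By (i), there is a good plane through $d$ that does not contain $\Pi\cap\Pi_1$. It meets $\Pi$ and $\Pi_1$ in different lines, so it also has pole $d$. This is impossible, because it contains $d$.

*(iv) Every plane is good.*

We use projective language. The map $\varphi:[u]\mapsto[v_u]$ of the real projective plane is injective by (ii). A good projective line is mapped into a line, and by (iii) no other point is mapped into that line.

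Let $A_1,A_2,A_3$ be distinct points of a projective line. Choose affine coordinates, with origin $O$, in which these are the points at infinity in the directions $e_1$, $e_2$ and $e_1-e_2$. Consider the triangles

$$R_1=p,\quad R_2=p+e_1,\quad R_3=p+e_2\qquad\text{and}\qquad S_i=2R_i\quad(i=1,2,3).$$

Each of their six sides, and each of the three lines $OR_i$, passes through one of the four fixed points $O,A_1,A_2,A_3$. By (i), if $p$ lies outside a countable union of lines, these nine lines are good and $O$ lies on none of the sides.

The map $\varphi$ keeps the ten points distinct, and it preserves their incidences and non-incidences with the nine lines. So the image triangles are nondegenerate and in perspective from $\varphi(O)$. Their corresponding sides are distinct and meet at the points $\varphi(A_i)$. By Desargues' theorem, these three points are collinear. This proves (iv).

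*(v) The rule is Euclidean.*

We use the fundamental theorem of projective geometry in the form that does not assume surjectivity [8]: an injective map of the real projective plane into itself that preserves collinearity, and whose image is not contained in a line, is induced by an injective semilinear map. The only field homomorphism of $\mathbb R$ into itself is the identity, so this map is linear. The image of $\varphi$ is not contained in a line, since $v_d(d)=1$ for every $d\neq0$. Therefore

$$v_u(z)=\beta(u,z)/\beta(u,u)$$

for a bilinear form $\beta$ with $\beta(u,u)\ne0$ for all $u\ne0$. We may assume that $\beta(u,u)>0$.

It remains to prove that $\beta$ is symmetric on every plane. Since $\beta$ is nondegenerate, every plane is $Y_a$ for some $a$. For $u\in Y_a$, the maps $T_u$ and $P_u$ agree on $Y_a$. Identify $Y_a$ with $\mathbb C$ by a basis that is orthonormal for the symmetric part of $\beta$. Then $\beta(u,z)=\operatorname{Re}(\bar uz)+\xi\operatorname{Im}(\bar uz)$ for some real $\xi$. With $\zeta=i-\xi$, we have $P_uz=\operatorname{Im}(\bar uz)\,u\zeta$ whenever $|u|=1$. Hence

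$$P_{e^{imt}}\cdots P_{e^{2it}}P_{e^{it}}\,\zeta=(\cos t+\xi\sin t)^me^{imt}\zeta.$$

If $\xi\ne0$, we can choose $t$ with $\cos t+\xi\sin t>1$, and the products are unbounded. So $\xi=0$. $\square$

## 4 Necessary conditions

We now turn unbounded products into systems on which Algorithm 1 fails. As in other counterexamples for quasi-Newton methods (see, for instance, [13]), we prescribe the iterates and then interpolate a smooth map. Our runs are concatenations of short runs for the identity map, placed at rapidly decreasing scales. Steps are exact unless we say otherwise.

Let $\Phi(x)=\psi(\|x\|)x$, where $\psi$ is smooth and positive, $\psi=1$ on $[0,1]$ and $\psi(t)=e^{-t}/t$ for $t\ge2$. For $0<\rho\le1$ put

$$U_\rho=\{x:0<\|x\|<\rho\},\qquad\Omega_\rho=U_\rho\cup\{x:\|x\|>2\}.$$

Let $\mathcal D_\rho$ be the set of $C^\infty$ maps $\mathbb R^n\to\mathbb R^n$ with compact support in $U_\rho$.

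A run of the direct method *fails* if it is defined for all $k$ and $\|x_k\|\to\infty$. A run of the inverse method *fails* if it reaches a point with $F(x_k)\ne0$ and $H_kF(x_k)=0$.

A matrix $M$ is *$m$-fatal* if, for all $\eta\in(0,1)$ and $r\in\mathbb N$, there are $G\in\mathcal D_\eta$, $x\in U_\eta$ and a matrix $M'$ with the following properties:

- $\|G\|_{C^r}<\eta$ and $\|M'-M\|<\eta$;
- for every schedule disjoint from $\{1,\dots,m\}$, the run for $\Phi+G$ with $x_0=x$ and $M_0=M'$ stays in $\Omega_\eta$ and fails.

We need three elementary computations.

*Runs on a line.* Suppose that $M_k$ is nonsingular and preserves a line $\mathbb Rb$, and that $s_k$ and $y_k$ are nonzero multiples of $b$. The update adds a matrix with range in $\mathbb Rb$, so it does not change the map induced on $\mathbb R^n/\mathbb Rb$. By the secant equation, $M_{k+1}$ preserves $\mathbb Rb$ and is nonsingular.

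*Backward steps.* A *state* is a triple $(x,f,M)$. A run from this state uses $f$ as the residual at $x$, and evaluates the given map at all later iterates. For $u\ne0$ define

$$\Psi_u(x',f',M')=\begin{cases}(x'-u,\ f'-M'u,\ M'-f'v_u^T)&\text{(direct case)},\\[2pt]
(x'-M'u,\ f'-u,\ M'(I-f'v_u^T)^{-1})&\text{(inverse case)}.\end{cases} \tag{17}$$

For exact steps, (2) reads $B_{k+1}=B_k+f_{k+1}v_{s_k}^T$ and (3) reads $H_{k+1}=H_k(I-f_{k+1}v_{y_k}^T)$. So, if the state (17) is defined and its matrix is nonsingular, one step from it leads to $x'$. If the residual at $x'$ is $f'$, the update gives $M'$. Conversely, an update step between nonsingular matrices is undone by $\Psi_{u_k}$. For fixed $u$, the map $\Psi_u$ is continuous on its open domain, however irregular the rule is.

*One step for the identity map.* Let $\|a\|=1$, $q^Ta=0$ and $M=I+aq^T$, so that $M^{-1}=I-aq^T$. Given $u\ne0$, put

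$$z_1=\mp(q^Tu)a,\qquad z_0=z_1-u, \tag{18}$$

with the upper sign in the direct case. For $F(x)=x$, the step from $(z_0,z_0,M)$ is $u$. It leads to $z_1$ and to the matrix

$$M_1=I+aq^TP_u,\qquad M_1a=(1+\mu)a,\qquad\mu=\mu(q,u):=-(q^Tu)(v_u^Ta). \tag{19}$$

Rescaling $u$ rescales $z_0$ and $z_1$, and changes neither $M_1$ nor $\mu$.

**Lemma 3.** *Assume that $\mu(q,u)=-1$. If $z_0,z_1\in U_1$, there are states $(z_0,f,M')$ arbitrarily close to $(z_0,z_0,M)$ from which the run for $\Phi$ fails whenever $1\notin K$. Its later iterates are $z_1$ and, possibly, points of norm greater than $2$. Moreover, $M$ is $1$-fatal.*

*Proof.* We have $z_1\ne0$ and $M_1z_1=0$. In the inverse case, the state $(z_0,z_0,M)$ itself has the required properties.

In the direct case, write $z_1=tb$ with $0<t<1$ and $b=\pm a$. For small $\epsilon>0$ take the state

$$\Psi_u(z_1,z_1,M_1-\epsilon I)=(z_0,\ z_0+\epsilon u,\ M-\epsilon I).$$

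Then $B_1=M_1-\epsilon I$ is nonsingular, and $x_2=t_2b$ with $t_2=t+t/\epsilon$. For small $\epsilon$ we have $t_2>2$ and $e^{-t_2}<t$.

By induction, for $k\ge2$ we have $x_k=t_kb$ with $t_k>2$, the matrix $B_k$ is nonsingular, and $B_kb=\sigma_kb$ with $-1\le\sigma_k<0$. Indeed, $\sigma_k$ is either $(e^{-t_2}-t)/(t_2-t)$, or a secant or tangent slope of the function $e^{-t}$ on $(2,\infty)$. Therefore $t_{k+1}\ge t_k+e^{-t_k}$, and $t_k\to\infty$.

For the last assertion, rescale $u$ so that $z_0,z_1\in U_\eta$. Take $G=\chi\cdot(f-z_0)$, where $\chi$ is a fixed bump function supported in $U_\eta\setminus\{z_1\}$ with $\chi(z_0)=1$, and let $f$ be close enough to $z_0$. $\square$

**Lemma 4.** *Assume that $q^Ta=0$ and $\mu(q,u)\ne-1$. If $I+aq^TP_uP_a$ is $m$-fatal, then $I+aq^T$ is $(m+3)$-fatal.*

*Proof.* If $q^Tu=0$, the two matrices are equal. Otherwise, continue the run (18) for the identity map. The matrix $M_1$ has determinant $1+\mu\ne0$. The second step is a nonzero multiple of $a$, so $z_2\in\mathbb Ra$ and $M_2=I+aq^TP_uP_a$. Since $M_2a=a$, either $z_2=0$ or $z_3=0$. Also, $z_0\notin\mathbb Ra$. We thus have distinct points $z_0,\dots,z_\ell$, with $z_\ell=0$ and $\ell\le3$, and nonsingular matrices $M_0=I+aq^T,M_1,\dots,M_\ell=M_2$.

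Given $\eta$ and $r$, rescale so that $z_i\in U_\eta$ for $i<\ell$. Fix bump functions $\chi_0,\dots,\chi_{\ell-1}$ with disjoint compact supports in $U_\eta$, such that $\chi_i=1$ near $z_i$. Put $u_i=z_{i+1}-z_i$.

Apply the definition of a fatal matrix to $M_\ell$, with a much smaller tolerance $\eta'$. This gives $G'$, $x'$ and $M'$. Put $f'=x'+G'(x')$. Applying $\Psi_{u_{\ell-1}},\dots,\Psi_{u_0}$ in turn to $(x',f',M')$ produces states $(x_i,f_i,M_i')$. By continuity, these tend to $(z_i,z_i,M_i)$ as $\eta'\to0$. Define

$$G=G'+\sum_{i<\ell}\chi_i\cdot(f_i-x_i).$$

For small $\eta'$ we have $\|G\|_{C^r}<\eta$, $(\Phi+G)(x_i)=f_i$, and $G=G'$ on $\Omega_{\eta'}$. The run from $x_0$ and $M_0'$ reaches $(x',f',M')$ after $\ell$ updates, and then it fails. $\square$

The irreducibility argument in the next proof is a standard one in the theory of the joint spectral radius; see [7].

**Lemma 5.** *Assume that $n\ge3$ and that the rule is bounded and not Euclidean. Then there are a unit vector $a$ and a constant $C$ with the following property. For every $\delta\in(0,1/4)$ there is $q$ such that $q^Ta=0$, $\|q\|\le\delta$, and $I+aq^T$ is $m$-fatal for some $m\le C\log(1/\delta)$.*

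*Proof.* By Theorem 2, there is a unit vector $a$ for which the products $T$ of the matrices (15) are unbounded. Let $Z$ be the set of all $q\in a^\perp$ for which the vectors $q^TT$ are bounded. It is a subspace, invariant under $q^T\mapsto q^TT_u$. It is not all of $a^\perp$, since $T=P_aT$ and the rows of $P_a$ lie in $a^\perp$. Hence some nonzero $d\in Y_a$ is orthogonal to $Z$. For $q\in Z$ and all $u\neq0$,

$$0=q^TT_ud=-(q^Tu)v_u(d).$$

By (14), $q^Tu=0$ for all $u$ near $d$. Thus $Z=\{0\}$.

By compactness of the unit sphere of $a^\perp$, there is $N$ such that every $q\in a^\perp$ satisfies $\|q^TT\|\ge2\|q\|$ for some product $T$ of at most $N$ factors. Start from a unit vector $q_0\in a^\perp$. We obtain vectors

$$q_{i+1}^T=q_i^TT_{u_i}=q_i^TP_{u_i}P_a\qquad(0\le i<p),$$

with $p\le N\lceil\log_2(4\Gamma/\delta)\rceil$ and $\|q_p\|\ge4\Gamma/\delta$. Put $u_p=a+q_p/(2\Gamma\|q_p\|)$. Then $v_{u_p}^Ta\ge1/2$, and so $|\mu(q_p,u_p)|\ge\|q_p\|/(4\Gamma)\ge1/\delta$.

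Let $l\le p$ be the first index with $|\mu(q_l,u_l)|\ge1/\delta$, and multiply all the $q_i$ by $-1/\mu(q_l,u_l)$. Now $\|q_0\|\le\delta$, $\mu(q_l,u_l)=-1$, and $|\mu(q_i,u_i)|<1$ for $i<l$. By Lemmas 3 and 4, $I+aq_0^T$ is $(3l+1)$-fatal. $\square$

**Lemma 6.** *Assume that $n\ge3$ and that the rule is not Euclidean. For all $t,\delta\in(0,1/4)$ and $r\in\mathbb N$ there are a state $(x,f,M)$, a map $G\in\mathcal D_{t/2}$ and an integer $m$ such that:*

1. *$\|x\|=t$, $\|f-x\|\le\delta$, $\|M^{\pm1}-I\|\le2\delta$ and $\|G\|_{C^r}\le\delta$;*
2. *for every schedule disjoint from $\{1,\dots,m\}$, the run for $\Phi+G$ from this state fails, and its later iterates lie in $\Omega_{t/2}$;*
3. *$m=1$ if the rule is unbounded, and otherwise $m\le C\log(1/\delta)$, where $C$ depends only on the rule.*

*Proof.* Suppose that the rule is bounded. Take $a$ and $q$ from Lemma 5. Take $G$, $x'$ and $M'$ from the definition of a fatal matrix, with a small tolerance $\eta$, and put $f'=x'+G(x')$. Let $u=x'-ta$ in the direct case and $u=M'^{-1}(x'-ta)$ in the inverse case. The first component of $\Psi_u(x',f',M')$ is then $ta$. As $\eta\to0$, we have $u\to-ta$ and, since the rule is bounded, $f'v_u^T\to0$. So this state tends to $(ta,ta,I+aq^T)$, and it has the required properties for small $\eta$. The additional step increases $m$ by one.

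Suppose that the rule is unbounded. Choose unit vectors $u_i\to b$ such that $\|v_{u_i}\|\to\infty$ and $v_{u_i}/\|v_{u_i}\|\to a$. Then $a^Tb=0$. The vectors

$$q_i=\frac{b}{(b^Tu_i)(v_{u_i}^Ta)}$$

tend to zero and satisfy $\mu(q_i,u_i)=-1$. Fix $i$ with $\|q_i\|\le\delta$, and rescale $u_i$ so that $\|z_0\|=t$ in (18). Then $\|z_1\|\le\delta t/(1-\delta)<t/2$, and Lemma 3 gives the result with $G=0$. $\square$

**Theorem 3.** *Assume that $n\ge3$, the rule is not Euclidean, and one of the following holds:*

1. *$K$ is finite;*
2. *the rule is unbounded and $K\ne\{1,2,\dots\}$;*
3. *$K$ is infinite and $\Lambda=\limsup_j(\log k_{j+1})/k_j>0$;*
4. *$K$ is infinite and $\sup_{j\ge1}k_{j+1}/k_j=\infty$.*

*Then there is a map $F:\mathbb R^n\to\mathbb R^n$ with Hölder continuous Jacobian, whose only root is $0$ and which satisfies $J(0)=I$, such that Algorithm 1 with $B_0=J(x_0)$ fails from points $x_0$ arbitrarily close to $0$.*

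*In cases 1–3 the steps are exact. In case 4 they are suitable steps satisfying (5) for one fixed forcing sequence. The map $F$ can be taken of class $C^\infty$, except possibly in case 3 with $\Lambda<\infty$.*

*Proof.* We first construct a single failing run, and then superpose infinitely many of them.

*One run in cases 1–3.* Fix $\omega>1$, with $\log\omega<\Lambda$ in case 3. Let $t_0>0$ be small, depending on $\omega$, and put $t_k=t_0^{\omega^k}$. We may assume that the ratios $\rho_k=t_{k+1}/t_k=t_k^{\omega-1}$ satisfy $\rho_0\le1/8$ and $\rho_{k+1}\le\rho_k/2$.

For $\kappa\in K\cup\{0\}$, apply Lemma 6 with $t=t_\kappa$, $\delta=t^\omega$ and $r=\lceil\omega\rceil$. We choose $\kappa$ so that

$$K\cap\{\kappa+1,\dots,\kappa+m\}=\emptyset. \tag{20}$$

In case 1, take the largest element of $K\cup\{0\}$. In case 2 we have $m=1$, so any $\kappa$ with $\kappa+1\notin K$ will do. In case 3 we have $m\le C\omega^{\kappa+1}\log(1/t_0)$. Since $\log\omega<\Lambda$, condition (20) holds with $\kappa=k_j$ for infinitely many $j$.

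Let $(x,f,M)$ and $G_{\rm in}$ be the state and the map given by Lemma 6. Put $B=M$ in the direct case and $B=M^{-1}$ in the inverse case. Let $b=x/t$ and $x_k=t_kb$ for $k\le\kappa$. If $\kappa\ge1$, define

$$\sigma_{\kappa-1}=1,\qquad\sigma_{k-1}=\sigma_k\,\frac{t_{k-1}-t_{k+1}}{t_{k-1}-t_k}\quad(1\le k<\kappa).$$

Then $1\le\sigma_k\le\prod_{i\ge k}(1+2\rho_i)\le1+8\rho_k$. Consider the affine maps

$$A_k(z)=\sigma_k(z-x_{k+1})\quad(k<\kappa),\qquad A_\kappa(z)=f+B(z-x).$$

Fix a bump function $\chi$, equal to $1$ near $0$ and supported in $\|z\|<1/2$. Define

$$G=G_{\rm in}+\sum_{k=0}^\kappa G_k,\qquad G_k(z)=\chi\Big(\frac{z-x_k}{t_k}\Big)\big(A_k(z)-z\big). \tag{21}$$

The terms have disjoint supports. So $\Phi+G=A_k$ near $x_k$, and $G=G_{\rm in}$ on $\Omega_{t/2}$.

Start the method for $\Phi+G$ at $x_0$, with $B_0$ equal to the Jacobian. For $1\le k<\kappa$, the definition of $\sigma_{k-1}$ gives

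$$A_k(x_k)-A_{k-1}(x_{k-1})=\sigma_k(x_k-x_{k-1}).$$

By induction, for $k<\kappa$ the $k$-th iterate is $x_k$, the matrix $B_k$ is nonsingular, and $B_kb=\sigma_kb$. This holds whether or not $k$ is a restart. The run therefore reaches $x_\kappa=x$. Since $\kappa\in K\cup\{0\}$, its state there is $(x,f,M)$. By (20) and Lemma 6, it fails.

On the support of $G_k$, the affine map $A_k(z)-z$ is $O(t_k^\omega)$ and its derivative is $O(t_k^{\omega-1})$. Hence $\|D^iG_k\|_\infty\le C_it_k^{\omega-i}$ for every $i$. By interpolation and summation, for $1<\gamma<\omega$ the Hölder norm of $G$ satisfies

$$\|G\|_{C^\gamma}\le C_{\omega,\gamma}\,t_0^{\omega-\gamma}, \tag{22}$$

with a constant independent of $\kappa$.

*One run in case 4.* Fix, once and for all, a nonincreasing sequence $\theta_k\in(0,1/8]$ that tends to zero so slowly that $k_{j+1}/(k_j\log(1/\theta_{k_j}))$ is unbounded. Let $\omega>1$ be arbitrary and let $t_0$ be small. For $\kappa=k_j$, apply Lemma 6 with $t=t_0\theta_0\cdots\theta_{\kappa-1}$, $\delta=t^\omega$ and $r=\lceil\omega\rceil$. Now

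$$m\le C\omega\big(\log(1/t_0)+\kappa\log(1/\theta_\kappa)\big),$$

so (20) holds for a suitable $j$.

Let $G=G_{\rm in}+G_\kappa$, where $G_\kappa$ is defined as in (21) with center $x$ and scale $t$. Estimate (22) still holds. Start at $x_0=t_0x/t$ and take $x_{k+1}=\theta_kx_k$ for $k<\kappa$. For these indices $\Phi+G$ is the identity near $x_k$, so $B_k=I$ and (5) holds. The restart at $\kappa$ produces the state $(x,f,M)$. From then on we take exact steps, and the run fails.

*Superposition.* In every case, the support of $G$ and the iterates that lie in the unit ball form a compact subset of $U_{2t_0}$. Repeat the construction with smaller and smaller $t_0$, to obtain maps $G^{(1)},G^{(2)},\dots$ whose compact sets lie in disjoint closed annuli. By (22), we can require $\|G^{(i)}\|_{C^\gamma}\le2^{-i-1}$. Put

$$F=\Phi+\sum_{i\ge1}G^{(i)}.$$

Then $F\in C^\gamma$, $F(0)=0$ and $J(0)=I$. The sum vanishes outside the unit ball and has Lipschitz constant at most $1/2$, so $0$ is the only root. Each of the runs is a run for $F$, and their starting points tend to $0$.

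Except in case 3 with $\Lambda<\infty$, the exponent $\omega$ is arbitrary. We may then use $\omega=i+2$ and $\gamma=i+1$ for $G^{(i)}$, and the series converges in every $C^r$. $\square$

We can now state the classification.

**Theorem 4.** *Assume that $n\ge3$ and $K\ne\{1,2,\dots\}$. Consider Algorithm 1 with any rule (4) and either of the updates (2), (3).*

1. *The exact method is locally convergent if and only if either the rule is Euclidean, or the rule is bounded, $K$ is infinite and $\log k_{j+1}=o(k_j)$.*
2. *The inexact method is locally convergent if and only if either the rule is Euclidean, or the rule is bounded, $K$ is infinite and $k_{j+1}=O(k_j)$.*

*In the convergent cases the convergence is Q-superlinear. Both statements remain true if local convergence is required only for $B_0=J(x_0)$.*

*Proof.* Sufficiency is Theorem 1. Necessity follows from cases 1, 2, 3 of Theorem 3 for the exact method, and from cases 1, 2, 4 for the inexact method. $\square$

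**Remark.** The theorem is false for $n=2$. There, the column-updating rule is not Euclidean, but $\|P_u\|_1\le1$ for all $u$. Then (7) and (8) give local convergence without restarts, in agreement with [14].

**Corollary 2.** *Assume that $n\ge3$ and that the rule is bounded and not Euclidean. Let $\nu(k)$ be the number of elements of $K$ in $[1,k]$.*

1. *If the exact method is locally convergent, then $\nu(k)\ge\log^*k-O(1)$. It is locally convergent for a schedule with $\nu(k)=\log^*k+O(1)$.*
2. *If the inexact method is locally convergent, then $\liminf_k\nu(k)/\log k>0$. It is locally convergent for $k_j=2^j$.*

*Proof.* By Theorem 4, local convergence of the exact method forces $k_{j+1}\le e^{k_j}$ for large $j$, and so $\log^*k_j\le j+O(1)$. The schedule $k_1=81$, $k_{j+1}=\lceil\exp\sqrt{k_j}\,\rceil$ satisfies $\log k_{j+1}=o(k_j)$, and it attains the bound by (13). For the inexact method, $k_{j+1}=O(k_j)$ implies $\log k_j=O(j)$. $\square$

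## 5 Banach spaces

The definitions of Section 2 make sense for $F:X\to X$, where $X$ is a real Banach space. The $v_u$ are now continuous linear functionals, and the matrices are bounded operators with the operator norm.

**Theorem 5.** *Assume that $\dim X\ge3$. The exact direct or inverse method without restarts is locally convergent on $X$ if and only if $v_u=\langle u,\cdot\rangle/\langle u,u\rangle$ for an inner product whose norm is equivalent to that of $X$. In particular, such a method exists if and only if $X$ is isomorphic to a Hilbert space.*

*Proof.* If the rule has this form, then $\|P_u\|\le1$ in the Hilbert norm. So (7) and (8) give local linear convergence, as in the first part of the proof of Theorem 1.

Conversely, assume local convergence. Let $V$ be a three-dimensional subspace, and let $Q$ be a bounded projection onto $V$. Suppose that the rule induced on $V$ is not Euclidean. Take the smooth map $F_V$ given by Theorem 3 with $K=\emptyset$, and put

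$$F(x)=F_V(Qx)+x-Qx.$$

The origin is a regular root of $F$. Start in $V$ with $B_0=J(x_0)$. By induction, the iterates stay in $V$ and $M_k-I$ has range in $V$. So $M_k$ is invertible exactly when its restriction to $V$ is invertible. The failing runs for $F_V$ are therefore runs for $F$, which is a contradiction.

By Lemma 2, the rule comes from an inner product on $X$, whose norm we denote by $|\cdot|$. The inner product is separately continuous, because $\langle u,\cdot\rangle=|u|^2v_u$. By the uniform boundedness principle, $|z|\le C\|z\|$.

Suppose that the two norms are not equivalent, and fix $a$ with $|a|=1$. The set $Z=\{z:|z|=1,\ \langle a,z\rangle=0\}$ is then unbounded in $X$. By the uniform boundedness principle again, some continuous functional $p$ is unbounded on $Z$. Subtracting $p(a)v_a$, we may assume that $p(a)=0$.

For $z\in Z$ with $p(z)\ne0$, put $u=a+z$ and $q=2p/p(z)$. Then $q(a)=0$, $q(u)=2$ and $v_u(a)=1/2$, so $\mu(q,u)=-1$. By the computation (18)–(19), the method for $F(x)=x$ with $M_0=I+a\,q(\cdot)$ breaks down after one step, from points arbitrarily close to $0$. Since $\|q\|$ can be arbitrarily small, this contradicts local convergence. $\square$

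## 6 Conclusions

For direction-based rank-one updates in dimension at least three, the least-change property is necessary as well as sufficient for local convergence without restarts. Every other direct update can diverge to infinity on a smooth system, starting arbitrarily near its only root with the true Jacobian. Every other inverse update can stall at a point that is not a root. The angle condition of [2] describes exactly the updates that can be repaired by restarts, short of restarting at every iteration.

For these updates, very few restarts are needed. The error in the matrices grows at most exponentially, while the residual of the exact method decays doubly exponentially as long as the matrices remain accurate. Slowly vanishing forcing terms remove the second effect, and the number of restarts then rises from $\log^*k$ to the order of $\log k$.

The necessary conditions are worst-case statements about unsafeguarded methods with prescribed schedules. They do not estimate how many starting points are bad. They do not cover rules that use earlier steps or the current matrix, or restarts with matrices other than the Jacobian. The exact form of the condition $\log k_{j+1}=o(k_j)$ relies on admitting all Hölder exponents. For a fixed exponent, our proofs still place the threshold at exponential growth of $k_{j+1}$ in $k_j$, but they do not identify the critical base.
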